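# Locating the Maximum of a Gauss–Markov Sequence by Sequential Search: A Short Proof

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Let $X$ be a mean-zero stationary Gaussian sequence with covariance $a^{|i-j|}$, and fix $a$ and $r$ in $(0,1)$. Hajek proved that, with $\lfloor -rN\log a/\log\log N\rfloor$ sequentially placed observations, the best probability of observing the largest of $X_1,\dots,X_N$ tends to $r$. A short proof is given that uses no limit theorem for extremes, no normal comparison inequality, and no conditioning on the outcome of the search.**

## I. Introduction

Fix $a$ and $r$ in $(0,1)$, and let $(X_i: i\in\mathbb Z)$ be Gaussian with $EX_i=0$ and $EX_iX_j=a^{|i-j|}$. Write $I=\{1,\dots,N\}$. The values $X_i$ are almost surely distinct, so $X^*=\max_{i\in I}X_i$ is attained at a single place $i^*$. A *strategy* $U=(U_1,\dots,U_M)$ selects places in $I$ one at a time, with $U_k$ a measurable function of $X_{U_1},\dots,X_{U_{k-1}}$. It succeeds on the event $S=\{i^*\in\{U_1,\dots,U_M\}\}$. Set

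$$\epsilon_N=\frac{-\log a}{\log\log N},\qquad M=\lfloor Nr\epsilon_N\rfloor,$$

and write $U_{N,r}$ for the class of strategies with $M$ observations. We give a new proof of the following result.

*Theorem (Hajek [1]):*
$$\lim_{N\to\infty}\ \max_{U\in U_{N,r}}P[S]=r.$$

The only earlier proof we know is that of [1]. It takes three results from the theory of extremes [2]: the double-exponential limit law for $X^*$, the asymptotic uniformity of $i^*$, and the normal comparison lemma. To bound the success probability of an arbitrary strategy, it conditions on everything the strategy has seen and estimates the conditional means and covariances at distant places. It then bounds the conditional law of the maximum over those places, deduces a bound on the law of the largest observation, and integrates by parts.

We avoid these steps by fixing a place instead of an outcome of the search. Surround each place by a window of length slightly more than $1/\epsilon_N$. A peak at the center is almost undetectable from outside the window. On the other hand, *whether a strategy ever enters a window is determined by the values outside it.* The window centered at $i^*$ should therefore be entered no more often than a typical window, and $M$ observations enter at most about $rN$ windows. Section II makes this precise in a lemma that does not mention strategies, and Sections III and IV derive the two halves of the theorem from it.

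Several ingredients have earlier sources. The two radii $K$ and $L$, the two-phase strategy, and the division of its failure into four events are adapted from [1]. The three estimates in Lemma 2 are modeled on the three error terms of the Chen–Stein method [3], [4], which was applied to Gaussian exceedances in [5]. Following an algorithm up to its first informative query is a standard device for query lower bounds; see, for example, [6, Lemma 5]. No result of these papers is assumed below.

## II. The Location of the Maximum

Throughout, $N$ is large and limits are taken as $N\to\infty$ with $a$ and $r$ fixed. Let $\phi$ and $Q$ be the standard Gaussian density and upper tail. Recall that $Q(x)\le e^{-x^2/2}$ for $x\ge0$ and that $Q(x)\sim\phi(x)/x$ as $x\to\infty$. Put

$$\ell=\frac1{2\epsilon_N},\qquad K=\lfloor \ell-\sqrt\ell\rfloor,\qquad L=\lceil \ell+\sqrt\ell\rceil,$$

and define a level $u$ by $NQ(u)=\ell$. Then $K\sim L\sim\ell\to\infty$ and $M\sim rN/(2\ell)$. Since $u\sim(2\log N)^{1/2}$ and $a^\ell=(\log N)^{-1/2}$, we have $a^\ell u\to\sqrt2$, and hence

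$$a^Ku/\ell\to\infty,\qquad \ell a^Lu\to0. \tag{2.1}$$

The *window* at $i$ is $V_i=\{j\in\mathbb Z:|j-i|<L\}$. Let $\mathcal F_i$ be the $\sigma$-field generated by $(X_j:j\notin V_i)$, and let $\sigma=(1-a^{2L})^{1/2}$, which tends to one.

*Lemma 1:* For $F\in\mathcal F_i$ and real $y$,
$$\big|P[F\mid X_i=y]-P[F]\big|\le a^L(|y|+1)/\sigma .$$

*Proof:* By the Markov property, given $X_i=y$ the values outside $V_i$ can be generated as follows. Draw $X_{i-L}$ and $X_{i+L}$ independently, each Gaussian with mean $a^Ly$ and variance $\sigma^2$. Then run the chain outward from these two values. The second step does not involve $y$.

Two Gaussian laws with variance $\sigma^2$ and means $d$ apart are at total variation distance $1-2Q(d/(2\sigma))\le d/(2\sigma)$. Applying this to each of the two draws gives
$$\big|P[F\mid X_i=y]-P[F\mid X_i=z]\big|\le a^L|y-z|/\sigma .$$
Integrate against $\phi(z)\,dz$ to finish. $\square$

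Call a random set $T\subset I$ *blind* if $\{i\in T\}\in\mathcal F_i$ for every $i\in I$. In particular, nonrandom sets are blind.

*Lemma 2:*

a) $P[X^*\le u]\to0$.

b) If $T$ is blind and $|T|\le t$ for a nonrandom number $t$, then
$$P[i^*\in T]\le t/N+o(1),$$
where the term $o(1)$ does not depend on $T$ or $t$.

*Proof:* Let $T$ be blind, let $Y_i=\max\{X_j:j\in I\setminus V_i\}$, and let $\xi$ be a standard Gaussian variable independent of $X$. For $i\in I$ consider the events

$$\begin{aligned}
A_i&=\{i\in T,\ i=i^*,\ X_i>u\},\\
B_i&=\{i\in T,\ X_i>\max(Y_i,u)\},\\
C_i&=\{i\in T,\ \xi>\max(Y_i,u)\},\\
D_i&=\{i\in T,\ \xi>\max(X^*,u)\}.
\end{aligned}$$

We compare each with the next, summing over $i\in I$.

First, $A_i\subset B_i$. On $B_i\setminus A_i$ the maximum lies at another place $j\in V_i$, and $X_i+X_j>2u$. For fixed $j\ne i$ the variance of $X_i+X_j$ is at most $2(1+a)$. Therefore
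$$\sum_i P[B_i\setminus A_i]\le 2LN e^{-u^2/(1+a)}=N^{1-2/(1+a)+o(1)}\to0 .$$

Second, the event $F_y=\{i\in T,\ Y_i<y\}$ belongs to $\mathcal F_i$, and
$$P[B_i]-P[C_i]=\int_u^\infty\big(P[F_y\mid X_i=y]-P[F_y]\big)\phi(y)\,dy .$$
By Lemma 1 and (2.1),
$$\sum_i\big|P[B_i]-P[C_i]\big|\le Na^L\big(\phi(u)+Q(u)\big)/\sigma\sim \ell a^Lu\to0 .$$

Third, $D_i\subset C_i$. On $C_i\setminus D_i$ we have $\xi>u$ and $|i-i^*|<L$. Fewer than $2L$ places $i$ satisfy the latter condition, so
$$\sum_iP[C_i\setminus D_i]\le 2LQ(u)=2L\ell/N\to0 .$$

None of the three bounds depends on $T$. Thus $\sum_iP[A_i]=\sum_iP[D_i]+o(1)$ uniformly over blind sets. With $H=\{\xi>\max(X^*,u)\}$, this reads

$$P[i^*\in T,\ X^*>u]=E\big[\,|T|\,1_H\big]+o(1). \tag{2.2}$$

There is no need to compute $P[H]$, because the choice $T=I$ in (2.2) gives

$$NP[H]\le1+o(1). \tag{2.3}$$

Since $H$ contains $\{\xi>u,\ X^*\le u\}$, we have $NP[H]\ge\ell P[X^*\le u]$, and (2.3) yields a). For b) we may assume $t\le N$. Then (2.2), (2.3), and a) give
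$$P[i^*\in T]\le P[X^*\le u]+tP[H]+o(1)\le t/N+o(1).\qquad\square$$

## III. The Positive Half

We now exhibit a strategy that attains the limit $r$. Let $n=M-\lceil N/\ell^2\rceil$, so that $n\sim rN/(2\ell)$, and let $J=\{1,\dots,n(2K+1)\}$. Then $|J|/N\to r$, so $J\subset I$ for large $N$. Cut $J$ into $n$ consecutive blocks of length $2K+1$, and let $c(j)$ be the center of the block containing $j$.

In the first phase, observe the $n$ centers. This reveals the set
$$G=\{j\in J: X_{c(j)}>\ell\}.$$
In the second phase, use the remaining $\lceil N/\ell^2\rceil$ observations on the places of $G$, from left to right. Any observations left over are made at place 1. This strategy belongs to $U_{N,r}$.

*Lemma 3:* For this strategy, $P[S]\ge r-o(1)$.

*Proof:* The strategy succeeds unless one of the following events occurs:

$$\begin{aligned}
W_1&=\{i^*\notin J\}, & W_2&=\{|G|>N/\ell^2\},\\
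W_3&=\{X^*\le u\}, & W_4&=\{X_j>u\text{ for some }j\in J\setminus G\}.
\end{aligned}$$

Lemma 2, with $T=I\setminus J$, gives $P[W_1]\le1-r+o(1)$ and $P[W_3]\to0$. Since $E|G|\le NQ(\ell)$, Markov's inequality gives $P[W_2]\le\ell^2Q(\ell)\to0$.

For $j\in J$, the variable $\eta_j=X_{c(j)}-a^{|j-c(j)|}X_j$ is independent of $X_j$ and is Gaussian with mean zero and variance at most one. If $X_j>u$ and $j\notin G$, then $\eta_j<\ell-a^Ku$, which is below $-\ell$ for large $N$ by (2.1). Hence
$$P[W_4]\le NQ(u)Q(\ell)=\ell Q(\ell)\to0 .$$
Adding the four bounds proves the lemma. $\square$

## IV. The Negative Half

It remains to bound $P[S]$ for every $U\in U_{N,r}$. Given $U$, let $T$ be the set of places whose windows it enters:
$$T=\{i\in I: U_k\in V_i\text{ for some }k\le M\}.$$
Each observation lies in fewer than $2L$ windows, so $|T|\le2LM$. Also, $S\subset\{i^*\in T\}$.

The set $T$ is blind. To see this, fix $i$, and let $X'$ be the sequence obtained from $X$ by replacing the values in $V_i$ with zeros. Run the strategy on both $X$ and $X'$. As long as the runs have stayed outside $V_i$, they have read the same values, so they choose the same next place. Hence one run enters $V_i$ if and only if the other does. The event $\{i\in T\}$ is thus determined by $X'$, and so it belongs to $\mathcal F_i$.

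Lemma 2 b) now gives, uniformly over $U\in U_{N,r}$,
$$P[S]\le P[i^*\in T]\le\frac{2LM}{N}+o(1)=r+o(1).$$
This matches the lower bound of Lemma 3, and the theorem follows. $\square$
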